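\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\tr}{\operatorname{trace}}

\begin{document}
\begin{frontmatter}

\title{Reduction of Linear Quadratic Output Systems in a Finite Band of Output Frequencies: A Link to Classical $\Ht$ Reduction and a Barrier for Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quadratic output mixes frequencies. Two input components far outside a low-frequency band produce an output inside it whenever they are close to each other. The existing frequency-limited $\Ht$ norm for linear quadratic output (LQO) systems omits such pairs, so it does not measure the in-band output power under white noise. This paper studies model reduction for that power itself.

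To every stable LQO system with $m$ inputs we attach a linear system. Its ordinary optimal $\Ht$ error at order $k$ is a lower bound for the in-band error of every stable LQO model of order $k$. Conversely, every stable approximant of the linear system yields a stable LQO model with $m(d+1)$ more states and no larger error, up to a term that decays geometrically in $d$ at a rate set by the bandwidth and the damping. For one input, this count is sharp to within one state in the worst case. The resulting models may have an indefinite output matrix and a large output outside the band, and we prove that neither feature can be avoided in general at low order. In particular, there are systems of arbitrarily large order $n$, with the stored energy as output, for which five states give a relative in-band error below $4\%$, while every stable Petrov--Galerkin projection of order at most $cn$ has an error above $46\%$. Here $c>0$ does not depend on $n$.
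\end{abstract}

\begin{keyword}
frequency-limited\sep intermodulation\sep lower bounds\sep model order reduction\sep projection\sep quadratic output
\end{keyword}
\end{frontmatter}

\section{Introduction}
Energies, powers and mean square displacements of linear structures are quadratic in the state. They are modelled by linear quadratic output (LQO) systems
\begin{equation}\label{sys}
G:\quad \dot x=Ax+Bu,\qquad y_i=(Cx)_i+x^TM_ix,\quad i=1,\dots,p,
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$ and $M_i=M_i^T$. With $j=\sqrt{-1}$, the frequency responses of $G$ are
\[
X(\nu)=(j\nu I-A)^{-1}B,\qquad G_1(\nu)=CX(\nu),\qquad K_i(\nu,\nu')=X(\nu)^*M_iX(\nu').
\]
We call $K_i$ the kernel of the $i$th output.

A reduced-order model (ROM) $G_k$ has the form \eqref{sys} with matrices $(A_k,B_k,C_k,M_{k,i})$ of order $k$. All systems and models below are real and stable, meaning that their state matrices are Hurwitz. A Petrov--Galerkin projection has $M_{k,i}=V^TM_iV$ for some matrix $V$. It therefore turns $M_i\succeq0$ into $M_{k,i}\succeq0$.

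Most reduction methods for \eqref{sys} are projections. They include balanced truncation \cite{BM,BGP} and $\Ht$-optimal iterations \cite{RPGG,RGPG}; see \cite{WL,FGP} for recent work on the $\Ht$ objective. Often only a band $[-\omega,\omega]$ matters. For linear time-invariant (LTI) systems this leads to frequency-limited reduction \cite{GJ,PL}, which was carried over to LQO systems by Song et al.\ \cite{Song} and Zulfiqar et al.\ \cite{Z}. The latter work sets out to measure the power of the white-noise response within the band. It also points out an obstacle to meeting its optimality conditions by projection.

Two questions arise from \cite{Z}. The first concerns the objective. The value $K_i(\nu,\nu')$ acts at the output frequency $\nu'-\nu$. Hence the in-band output power is an integral over the unbounded strip $|\nu'-\nu|\le\omega$, while the norm of \cite{Z} integrates over the square $|\nu|,|\nu'|\le\omega$. The square is appropriate when the \emph{input} is band-limited, but it misses the slow energy fluctuations of fast modes. How well can $G$ be reduced on the strip? The second question is how much accuracy projection actually loses there.

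This paper addresses both questions. First, we show that the problem on the strip is equivalent to a classical, unweighted $\Ht$ problem for an LTI system, up to $m(d+1)$ extra states and a term that is geometrically small in $d$ (Theorem \ref{main} and Corollary \ref{rate}). No multiplicative constant is lost, stability is preserved, and the mean output is matched exactly. The lower bound also covers the second-order Volterra truncations of smooth input-affine nonlinear models with a Hurwitz linearization. Second, for one input and one output, we prove an a priori lower bound for all models with a positive semidefinite output matrix (Theorem \ref{barrier}). Third, for single-input single-output families with a broadband limit, we determine the exact trade-off between in-band accuracy and the growth rate of the out-of-band output at bounded order (Theorem \ref{broad}). Fourth, we show that projection can need a fixed fraction of all states to reach an accuracy that five states surpass (Corollary \ref{five}).

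\section{Literature Review}
We recall the two lines of work that are closest to ours.

\subsection{Frequency-limited $\Ht$ Reduction \cite{Z}}
The objective in \cite{Z} is the error in the norm
\[
\|G\|_{\mathcal H_{2,\omega}}^2=\frac1{2\pi}\int_{-\omega}^{\omega}\|G_1\|_F^2\,d\nu+\frac1{4\pi^2}\sum_i\int_{-\omega}^{\omega}\!\int_{-\omega}^{\omega}\|K_i\|_F^2\,d\nu\,d\nu' .
\]
One of the necessary optimality conditions derived there is
\[
P_{k,\omega}M_{k,i}P_{k,\omega}=P_{12,\omega}^*M_iP_{12,\omega},
\]
where $P_{k,\omega}$ is the frequency-limited controllability Gramian of the ROM and $P_{12,\omega}$ is a mixed Gramian. The case $\omega=\infty$ is in \cite{RPGG}. If the ROM is controllable, then $P_{k,\omega}$ is invertible, so $M_i\succeq0$ forces $M_{k,i}\succeq0$. Our lower bounds for semidefinite models thus apply to all controllable local optima of these norms, whatever band is used and however they are computed.

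\subsection{Lifting and Diagonal Approximation}
Pulch and Narayan \cite{PN} differentiate the output and reduce the resulting quadratic-bilinear system, giving up the LQO form. The related associated transform \cite{ZW} works with the resolvent of a Kronecker sum of $A$ with itself. The same resolvent appears in Proposition \ref{split}, whose splitting is the frequency-domain form of the classical triangular Volterra kernel \cite{Rugh}.

Kernels near the diagonal $\nu=\nu'$ are familiar from the theory of slow-drift wave forces. There, Newman's approximation \cite{Newman} rebuilds the kernel from its diagonal values. Our construction with $d=0$ is of this type, and a larger $d$ adds the dependence on the difference frequency. We are not aware of earlier comparisons of such approximations with the best model of a given order.

\section{Main Work}
We first define the norm and express it through an LTI system. We then prove the equivalence theorem and the lower bounds, and finally state the algorithm.

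\subsection{Output-band Norm Definition}
\begin{definition}
For $0<\omega<\infty$, let
\begin{equation}\label{norm}
\|G\|_\omega^2=\frac1{2\pi}\int_{-\omega}^{\omega}\Big(\|G_1(\xi)\|_F^2+\frac1\pi\sum_{i}\int_\R\|K_i(\nu,\nu+\xi)\|_F^2\,d\nu\Big)d\xi .
\end{equation}
The same expression with $\omega=\infty$ is denoted by $\|G\|_{\rm all}^2$. We write $E_k$ for the infimum of $\|G-G_k\|_\omega$ over all stable LQO models of order at most $k$.
\end{definition}

The following is the matrix version of Rice's formula for a square-law device \cite{Rice}.

\begin{proposition}
Let $u$ be unit Gaussian white noise. Pass the stationary output of $G$ through the ideal filter with passband $[-\omega,\omega]$. The total variance of the result is $\|G\|_\omega^2$, and its $i$th component has mean $\frac1{2\pi}\int_\R\tr K_i(\nu,\nu)\,d\nu$.
\end{proposition}
\begin{proof}
The state covariance is $Q(t)=\frac1{2\pi}\int X(\nu)X(\nu)^*e^{j\nu t}d\nu$, and the mean is $\tr(M_iQ(0))$. The linear and quadratic terms are uncorrelated. By the formula for Gaussian fourth moments, the autocovariance of $x^TM_ix$ is
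\[
2\tr\big(M_iQ(t)M_iQ(t)^T\big)=\frac1{2\pi^2}\iint\|K_i(\nu,\nu')\|_F^2\,e^{j(\nu'-\nu)t}\,d\nu\,d\nu'.
\]
The filter keeps the part with $|\nu'-\nu|\le\omega$.
\end{proof}

\subsection{The Auxiliary LTI System}
It is convenient to work in a larger class of models.

\begin{definition}
A \emph{split model} with $k$ states consists of a square integrable linear response on the band and of kernels
\begin{equation}\label{eqsplit}
K_i(\nu,\nu+\xi)=H_i(\xi,\nu+\xi)+H_i(\xi,-\nu)^T,\qquad H_i(\xi,\nu)=L_i(\xi)X_k(\nu).
\end{equation}
Here $X_k(\nu)=(j\nu I-A_k)^{-1}B_k$ for a real pair with $A_k$ Hurwitz, and the $m\times k$ functions $L_i$ are square integrable on the band with $L_i(-\xi)=\overline{L_i(\xi)}$.
\end{definition}

Let $\mathcal Y$ be the real Hilbert space of all $f\in L^2([-\omega,\omega],d\xi/2\pi;\mathbb C^{mp})$ with $f(-\xi)=\overline{f(\xi)}$. The \emph{auxiliary system} of a split model is the LTI system $(A_k,B_k,\bC_k)$ with output map
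\[
\bC_kx=2(L_1x,\dots,L_px)\in\mathcal Y .
\]
Sums and differences of split models are split, and their auxiliary systems add and subtract. We use \eqref{norm} for split models as well.

\begin{proposition}\label{split}
\begin{enumerate}
\item[(a)] The system \eqref{sys} is split with $L_i(\xi)=B^TY_i(j\xi)$, where
\begin{equation}\label{Y}
A^TY_i(s)+Y_i(s)A-sY_i(s)+M_i=0 .
\end{equation}
\item[(b)] Let $\dot x=f(x)+g(x)u$, $y=c(x)$ be a smooth system with $k$ states, $f(0)=0$ and $f'(0)$ Hurwitz. Its first- and second-order Volterra terms form a split model with $k$ states.
\item[(c)] A split model $G$ with auxiliary system $\bH$ satisfies
\begin{equation}\label{iso}
\|G\|_\omega^2=\frac1{2\pi}\int_{-\omega}^{\omega}\|G_1(\xi)\|_F^2\,d\xi+\|\bH\|_{\Ht}^2 .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The matrix $Y=Y_i(j\xi)=\int_0^\infty e^{-j\xi t}e^{A^Tt}M_ie^{At}dt$ satisfies $Y^T=Y$. For $\nu'=\nu+\xi$, equation \eqref{Y} reads
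\[
M_i=(-j\nu I-A^T)Y+Y(j\nu'I-A).
\]
Hence $K_i(\nu,\nu')=B^TYX(\nu')+X(-\nu)^TYB$.

(b) The first-order state solves $\dot x_1=A_kx_1+B_ku$ with $A_k=f'(0)$ and $B_k=g(0)$. The second-order output is a finite sum of terms $x_1^TMx_1$ and $2u^TLx_1$, each possibly passed through a stable scalar filter. Terms of the first kind are split by (a). Terms of the second kind have the symmetric kernel \eqref{eqsplit} with a constant $L$. A filter multiplies the kernel by a bounded, conjugate-symmetric function of $\xi$, which preserves the form \eqref{eqsplit}.

(c) Fix $\xi$. As functions of $\nu$, the two terms in \eqref{eqsplit} are Fourier transforms of functions supported on opposite half-lines. They are therefore orthogonal, and their norms are equal. Thus
\[
\frac1\pi\int_\R\|K_i(\nu,\nu+\xi)\|_F^2\,d\nu=\frac1{2\pi}\int_\R\|2H_i(\xi,\nu)\|_F^2\,d\nu=\int_0^\infty\|2L_i(\xi)e^{A_kt}B_k\|_F^2\,dt .
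\]
Summing over $i$ and integrating in $\xi$ gives \eqref{iso}.
\end{proof}

Let $\bH=(A,B,\bC)$ be the auxiliary system of \eqref{sys}, and put
\[
S=\bC^*\bC=\frac2\pi\sum_i\int_{-\omega}^{\omega}Y_i(j\xi)^*BB^TY_i(j\xi)\,d\xi\in\R^{n\times n}.
\]
Define $h_k$ as the infimum of the ordinary $\Ht$ error over all stable approximants of order at most $k$ of the LTI system $(A,B,S^{1/2})$. In the polar decomposition $\bC=US^{1/2}$, both $U$ and $U^*$ are contractions and $U^*\bC=S^{1/2}$. So approximants of either system give approximants of the other with no larger error, and $h_k$ is also the optimal error for $\bH$.

\subsection{Absorbing a Polynomial Output Filter}
A split model is usually not an LQO system. The next lemma shows that polynomial dependence on $\xi$ can nevertheless be realized on the band. The number of extra states depends on neither the order nor the number of outputs.

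Let $\hat G=(\hat A,\hat B,\hat C,\hat M_i)$ be a stable LQO system of order $\ell$, with responses $\hat X$, $\hat G_1$ and $\hat K_i$. Let $N(s)$ and $\hat L_i(s)=\sum_{l=0}^d\hat L_{i,l}s^l$ be real polynomial matrices of degree at most $d$ and of sizes $p\times m$ and $m\times\ell$. Denote by $G^\sharp$ the sum of $\hat G$ and the split model with linear response $N(j\xi)$ and $H_i=\hat L_i(j\xi)\hat X(\nu)$. For $R>0$ and $c\in\R^p$, and with $D=d/dt$, define
\begin{equation}\label{rom}
G_R:\ \begin{cases}
(D+R)^{d+1}v=R^{d+1}u,\qquad \dot z=\hat Az+\hat Bv,\\[2pt]
y_i=\big(\hat Cz+N(D)v\big)_i+z^T\hat M_iz+2\sum_{l=0}^dD^l\big(v^T\hat L_{i,l}z\big)+c_iv_1^2 .
\end{cases}
\end{equation}

\begin{lemma}\label{absorb}
$G_R$ is a stable LQO system of order $\ell+m(d+1)$. Moreover, $\|G_R-G^\sharp\|_\omega\to0$ as $R\to\infty$. This holds for $c=0$, and also when $c=c(R)$ is chosen to give $G_R$ any fixed mean output.
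\end{lemma}
\begin{proof}
Take $(z,v,Dv,\dots,D^dv)$ as the state. The eigenvalues are $-R$ and those of $\hat A$. For $l\le d$, the vector
\[
D^lz=\hat A^lz+\sum_{a<l}\hat A^{l-1-a}\hat BD^av
\]
is linear in the state. By the Leibniz rule, the output has the form \eqref{sys}.

Put $\varphi_R(\nu)=(R/(j\nu+R))^{d+1}$. The responses of $D^lv$ and $D^lz$ are $(j\nu)^l\varphi_RI$ and $(j\nu)^l\varphi_R\hat X$. Differentiating a product therefore multiplies its kernel by $-j\nu+j\nu'=j\xi$. So the linear response of $G_R$ is $\varphi_R(\xi)(\hat G_1(\xi)+N(j\xi))$, and for all real $\nu$ and $\nu'=\nu+\xi$ its kernels are
\begin{equation}\label{kerR}
\overline{\varphi_R(\nu)}\varphi_R(\nu')\Big[\hat K_i(\nu,\nu')+\hat L_i(j\xi)\hat X(\nu')+\big(\hat L_i(j\xi)\hat X(-\nu)\big)^T+c_i\mathbf e_1\mathbf e_1^T\Big].
\end{equation}
We have $|\varphi_R|\le1$ and $\varphi_R\to1$ pointwise. For $c=0$ the bracket is square integrable on the strip, so the claim follows by dominated convergence.

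For $c=0$ and $\nu'=\nu$ the bracket is $O((1+|\nu|)^{-1})$. The mean output is then $O(\ln R)$. The mean of $v_1^2$ is $\frac1{2\pi}\int|\varphi_R|^2$, which is a positive constant times $R$. A fixed mean is thus reached with $c=O(\ln R/R)$. The squared norm \eqref{norm} of the added term is at most $|c|^2\omega\pi^{-2}\int|\varphi_R|^2=O(\ln^2R/R)$.
\end{proof}

\subsection{Equivalence with Classical $\Ht$ Reduction}
Let $\Pi_d$ be the orthogonal projection of $L^2(-\omega,\omega)$ onto the polynomials in $\xi$ of degree at most $d$, applied entrywise. It maps conjugate-symmetric functions to real polynomials in $j\xi$. With $AP+PA^T+BB^T=0$, put
\[
\Phi(\xi)=\big(G_1(\xi),\,2B^TY_1(j\xi)P^{1/2},\dots,2B^TY_p(j\xi)P^{1/2}\big)
\]
and
\begin{equation}\label{tau}
\tau_d(G)^2=\|(I-\Pi_d)\Phi\|^2=\|(I-\Pi_d)G_1\|^2+\|(I-\Pi_d)\bH\|_{\Ht}^2 .
\end{equation}
The unmarked norms in \eqref{tau} are those of $L^2(d\xi/2\pi)$ on the band.

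The system $G_0$ in the next theorem allows a few slow modes to be kept exactly. The basic case is $G_0=0$ and $r=0$.

\begin{theorem}\label{main}
Let $G$ be a stable LQO system with $m$ inputs, and let $k,d\ge0$.
\begin{enumerate}
\item[(a)] Every split model $G_k$ with at most $k$ states satisfies $\|G-G_k\|_\omega\ge h_k$. This includes stable LQO models and the Volterra truncations of Proposition \ref{split}(b).
\item[(b)] Let $G_0$ be a stable LQO system of order $r$ with the same input and output dimensions, and let $\eta>0$. From any stable order-$k$ approximant of $(A,B,S^{1/2})$ with $\Ht$ error $\delta$, formula \eqref{rom} yields a stable LQO model $G'$ of order $k+r+m(d+1)$ that has the same mean output as $G$ and satisfies
\[
\|G-G'\|_\omega^2\le\delta^2+\tau_d(G-G_0)^2+\eta .
\]
\end{enumerate}
In particular,
\begin{equation}\label{sandwich}
h_k\le E_k,\qquad E_{k+m(d+1)}^2\le h_k^2+\tau_d(G)^2 .
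\end{equation}
\end{theorem}
\begin{proof}
(a) Let $\bH_k$ be the auxiliary system of $G_k$. By \eqref{iso}, $\|G-G_k\|_\omega\ge\|\bH-\bH_k\|_{\Ht}\ge h_k$.

(b) Composing the approximant with $U$ gives $\bH_k=(A_k,B_k,\bC_k)$ with $\|\bH-\bH_k\|_{\Ht}\le\delta$. Let $\bH_0=(A_0,B_0,\bC_0)$ be the auxiliary system of $G_0$, and $G_{0,1}$ its linear response. In Lemma \ref{absorb} take
\[
\hat A=\begin{bmatrix}A_k&0\\0&A_0\end{bmatrix},\qquad \hat B=\begin{bmatrix}B_k\\B_0\end{bmatrix},
\]
and let $\hat G$ have the output of $G_0$, read from the second block. Define the polynomials by
\[
N(j\xi)=\Pi_d(G_1-G_{0,1}),\qquad 2\big(\hat L_i(j\xi)\big)_i=\Pi_d\begin{bmatrix}\bC_k&-\bC_0\end{bmatrix}.
\]
Then $G-G^\sharp$ has the linear response $(I-\Pi_d)(G_1-G_{0,1})$. Its auxiliary system is
\[
\bH-\bH_0-\Pi_d(\bH_k-\bH_0)=(I-\Pi_d)(\bH-\bH_0)+\Pi_d(\bH-\bH_k).
\]
The two summands on the right have outputs in orthogonal subspaces of $\mathcal Y$. By \eqref{iso} and \eqref{tau},
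\begin{equation}\label{exact}
\|G-G^\sharp\|_\omega^2=\tau_d(G-G_0)^2+\|\Pi_d(\bH-\bH_k)\|_{\Ht}^2 .
\end{equation}
The last term is at most $\delta^2$. Now take $G'=G_R$, with the mean of $G$ and with $R$ large.
\end{proof}

\begin{corollary}\label{rate}
Let $0<\beta<\gamma$, and let $r$ be the number of eigenvalues of $A$ with real part greater than $-\gamma$, counted with multiplicity. Put $\rho=\beta/\omega+\sqrt{1+\beta^2/\omega^2}$. There is a constant $\Gamma$, depending on $G$, $\omega$, $\beta$ and $\gamma$ but not on $k$ or $d$, such that
\[
E_{k+r+m(d+1)}\le h_k+2\Gamma\sqrt{\omega/\pi}\;\frac{\rho^{-d}}{\rho-1}.
\]
\end{corollary}
\begin{proof}
Choose real coordinates with $A=\operatorname{diag}(A_0,A_1)$, where $A_0$ carries these $r$ eigenvalues. Let $G_0$ be the truncation to the first block. Then $G-G_0$ is realized on $(A,B)$, with the first block of $C$ and the leading diagonal block of each $M_i$ set to zero.

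Its function $\Phi$ is rational in $s=j\xi$. By \eqref{Y}, each pole is an eigenvalue of $A_1$, or the sum of an eigenvalue of $A_1$ and one of $A$. So all poles have $\operatorname{Re}s\le-\gamma$. Hence $\Phi$ is analytic on the closed ellipse in the $\xi$-plane with foci $\pm\omega$ and minor semi-axis $\beta$. Let $\Gamma$ be the maximum of $\|\Phi\|_F$ there. Bernstein's estimate \cite[Theorem 8.2]{Tref}, applied to each linear functional of $\Phi$, bounds the uniform error of the Chebyshev truncation of degree $d$ by $2\Gamma\rho^{-d}/(\rho-1)$. Integrate over the band and apply Theorem \ref{main}(b).
\end{proof}

\subsection{Comparison with Projection}
In this subsection and the next, $m=p=1$. We regard a kernel as the function $K(\nu,\nu+\xi)$ of $(\nu,\xi)\in\Sigma=\R\times[-\omega,\omega]$, and write $\|\cdot\|_\Sigma$ for the norm of $L^2(\Sigma,d\nu\,d\xi)$. By \eqref{norm},
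\[
\|G-G_k\|_\omega\ge\frac{\|K-K_k\|_\Sigma}{\pi\sqrt2},
\]
with equality when there are no linear outputs. For $F\in L^2(\Sigma)$ put $\Delta_d(F)=\|(I-\Pi_d)F\|_\Sigma$. Thus $\Delta_0(F)$ is the distance from $F$ to the functions that do not depend on the output frequency $\xi$.

\begin{theorem}\label{barrier}
Let $F\in L^2(\Sigma)$ with $|F|\le\Lambda$, and let $K_k$ be the kernel of a stable single-input single-output LQO model of order $k\ge1$. Then
\begin{equation}\label{lowall}
\|F-K_k\|_\Sigma\ge\Delta_{k-1}(F)-6\,\omega\Lambda k .
\end{equation}
If $M_k\succeq0$, then also
\begin{equation}\label{lowpsd}
\|F-K_k\|_\Sigma\ge\Delta_0(F)-6\,\omega\Lambda\sqrt k .
\end{equation}
\end{theorem}

When $F$ is spread over a range of $\nu$ much longer than $\omega$, the subtracted terms are small at low order. A general model can then gain one polynomial degree in $\xi$ per state, whereas a semidefinite model gains none.

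\begin{proof}
\emph{Proof of \eqref{lowall}.} Let $q(\nu)=\det(j\nu I-A_k)=\prod_a(j\nu-\lambda_a)$, and fix $\nu$. The function $\xi\mapsto K_k(\nu,\nu+\xi)$ lies in the space of polynomials of degree less than $k$ divided by $q(\nu+\xi)$. Let $w$ be the orthogonal projection of $F(\nu,\cdot)$ onto this space in $L^2(-\omega,\omega)$. Both $w$ and $F(\nu,\cdot)$ have norm at most $\sqrt{2\omega}\Lambda$. The function $w(\xi)q(\nu+\xi)/q(\nu)$ is a polynomial of degree less than $k$, and
\[
\Big|\frac{q(\nu+\xi)}{q(\nu)}-1\Big|\le e^{\sigma(\nu)}-1,\qquad \sigma(\nu)=\sum_a\frac{\omega}{|j\nu-\lambda_a|}.
\]
Approximating $F(\nu,\cdot)$ either by this polynomial or by zero gives
\[
\|(I-\Pi_{k-1})F(\nu,\cdot)\|\le\|(F-K_k)(\nu,\cdot)\|+\sqrt{2\omega}\,\Lambda\min\{1,e^{\sigma(\nu)}-1\}.
\]
The minimum is at most $2\sum_a\min\{1,\omega/|\nu-\operatorname{Im}\lambda_a|\}$, whose norm in $L^2(d\nu)$ is at most $4k\sqrt\omega$. Taking norms in $\nu$ proves \eqref{lowall}, since $4\sqrt2<6$.

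\emph{Proof of \eqref{lowpsd}.} Write $K_k(\nu,\nu')=g(\nu)^*g(\nu')$ with $g=M_k^{1/2}X_k$. Then $qg$ is a vector polynomial of degree less than $k$. The cases $g\equiv0$ and $\Lambda=0$ are trivial. Otherwise $g$ has finitely many zeros, which we ignore. Fix $\xi$ and put $\nu'=\nu+\xi$. We bound the change of the direction of $g$ and of its length separately.

For the direction we use Crofton's argument. Let $\theta(\nu)$ be the angle between $g(\nu)$ and $g(\nu')$ in $\mathbb C^k\cong\R^{2k}$. For a uniformly random unit vector $\zeta$, the numbers $\operatorname{Re}\zeta^*g(\nu)$ and $\operatorname{Re}\zeta^*g(\nu')$ have opposite signs with probability $\theta(\nu)/\pi$. Now $|q|^2\operatorname{Re}\zeta^*g$ is a real polynomial of degree less than $2k$. For each $\zeta$, the signs are therefore opposite on a set of $\nu$ of measure at most $2k|\xi|$. By Fubini's theorem,
\begin{equation}\label{angle}
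\int_\R\theta(\nu)\,d\nu\le2\pi k|\xi| .
\end{equation}

For the length, put $a(\nu)=\min\{\|g(\nu)\|^2,\Lambda\}$. For every $t>0$, the equation $\|g(\nu)\|^2=t$ has at most $2k$ solutions. So $t\in(0,\Lambda)$ lies between $a(\nu)$ and $a(\nu')$ on a set of measure at most $2k|\xi|$. Integration in $t$ gives
\begin{equation}\label{length}
\int_\R|a(\nu')-a(\nu)|\,d\nu\le2k\Lambda|\xi| .
\end{equation}

Let $T$ be the nearest-point projection of $\mathbb C$ onto the closed disc of radius $\Lambda$ about $0$. Write $K_k(\nu,\nu')=tz$ with $t=\|g(\nu)\|\,\|g(\nu')\|$. Then $|z|\le1$ and $|z-1|\le\theta(\nu)$. We claim that
\[
|T(tz)-T(t)|\le2\Lambda|z-1| .
\]
This is clear for $t\le\Lambda$ and for $z=0$. Otherwise $T(t)=\Lambda$ and $T(tz)=\Lambda\mu z$ with $1\le\mu\le1/|z|$. Then $|\mu z-1|\le|z-1|+1-|z|\le2|z-1|$, which proves the claim.

The number $T(t)$ lies between $a(\nu)$ and $a(\nu')$. Hence
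\[
|TK_k(\nu,\nu')-a(\nu)|\le2\Lambda\theta(\nu)+|a(\nu')-a(\nu)| .
\]
The left side is also at most $2\Lambda$. By \eqref{angle} and \eqref{length}, its square has integral at most $(8\pi+4)k\Lambda^2|\xi|$ in $\nu$. Integrating in $\xi$ gives $\|TK_k-a\|_\Sigma\le6\omega\Lambda\sqrt k$.

Finally, $T$ is a contraction that fixes the values of $F$, and $a$ does not depend on $\xi$. Therefore
\[
\|F-K_k\|_\Sigma\ge\|F-TK_k\|_\Sigma\ge\|F-a\|_\Sigma-6\omega\Lambda\sqrt k\ge\Delta_0(F)-6\omega\Lambda\sqrt k .\qedhere
\]
\end{proof}

\subsection{Broadband Families}
The upper and lower bounds meet when the dynamics extend far beyond the output band.

\begin{definition}
Fix $\omega$. A sequence $G^{(n)}$ of stable single-input single-output LQO systems with $C=0$ is \emph{broadband} with scales $W_n\to\infty$ if the functions $H^{(n)}(\xi,W_nx)$ of \eqref{eqsplit} converge in $L^2(\Sigma,dx\,d\xi)$ to a limit $H_\infty\ne0$.
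\end{definition}

For such a family put $e_d=\Delta_d(H_\infty)/\|H_\infty\|_\Sigma$. Let $\delta_r$ be the distance from $H_\infty$ to the functions $L(\xi)X_r(x)$ of \eqref{eqsplit} with $r$ states, divided by $\|H_\infty\|_\Sigma$. Both sequences tend to zero: the first by the density of polynomials, and the second because $H_\infty$ is a limit of such functions. The \emph{relative error} of a model $G'$ of $G^{(n)}$ is $\|G^{(n)}-G'\|_\omega/\|G^{(n)}\|_\omega$. Its \emph{relative size} is $\|G'\|_{\rm all}/\|G^{(n)}\|_\omega$.

\begin{theorem}\label{broad}
The following hold for stable LQO models of a broadband family, as $n\to\infty$.
\begin{enumerate}
\item[(a)] For each $\eta>0$ there is $c>0$ such that, for large $n$, every model with $M_k\succeq0$ and order $k\le cW_n$ has relative error at least $e_0-\eta$.
\item[(b)] For fixed $k\ge1$, models of order at most $k$ have relative error at least $e_{k-1}-o(1)$.
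\item[(c)] For fixed $r\ge1$, $d\ge0$ and $\eta>0$, there are models of order $r+d+1$ with relative error at most $(\delta_r^2+e_d^2)^{1/2}+\eta+o(1)$ and relative size $O(W_n^{d+1/2})$.
\item[(d)] For fixed $d\ge0$, models of bounded order and relative size $o(W_n^{d+3/2})$ have relative error at least $e_d-o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Parts (c) and (d) give an exact trade-off. Suppose that the relative size may be $O(W_n^\mu)$, where $d+\frac12\le\mu<d+\frac32$. Then the infimum of the limiting relative errors over all sequences of models of bounded order equals $e_d$. So the large out-of-band output of \eqref{rom} is forced by its in-band accuracy, and the model should be used only on the band.

\subsection{Algorithm}
For $G_0=0$, the proof of Theorem \ref{main} gives the following procedure. Let $\pi_l(s)=\sqrt{(2l+1)\pi/\omega}\;j^lP_l(s/(j\omega))$, where $P_l$ is the Legendre polynomial. The $\pi_l$ have real coefficients, and the functions $\pi_l(j\xi)$ are orthonormal on the band for $d\xi/2\pi$.
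\begin{enumerate}
\item Choose $d$ such that $\tau_d(G)$ is acceptable, and set $N(j\xi)=\Pi_dG_1$.
\item For $i\le p$ and $l\le d$, compute the real $m\times n$ matrices
\[
C_{i,l}=\frac1\pi\int_{-\omega}^{\omega}\overline{\pi_l(j\xi)}\,B^TY_i(j\xi)\,d\xi .
\]
\item Reduce the LTI system $(A,B,[C_{i,l}])$, with the blocks stacked, to a stable system $(A_k,B_k,[\hat C_{i,l}])$. Let $\delta$ be its ordinary $\Ht$ error.
\item Form \eqref{rom} with $(\hat A,\hat B)=(A_k,B_k)$, $\hat C=0$, $\hat M_i=0$ and $\hat L_i=\frac12\sum_l\pi_l\hat C_{i,l}$. Choose $c$ to match the mean.
\end{enumerate}
By \eqref{exact}, the squared error tends to exactly $\delta^2+\tau_d(G)^2$ as $R\to\infty$. The infimum of $\delta$ in Step 3 is at most $h_k$.

No frequency restriction remains in Step 3, so balanced truncation or the iterative rational Krylov algorithm \cite{GAB} can be used unchanged, provided the result is stable. That problem is still nonconvex, and we do not claim that these methods find its global optimum. Step 2 involves Lyapunov equations of order $n$, whose large-scale solution is not studied here.

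\section{Illustrative Examples}
The examples are worked out analytically. They are uniformly damped structures with the stored energy as output:
\[
A=J-\alpha I,\quad J^T=-J,\quad \alpha>0,\quad B=b\in\R^n,\quad C=0,\quad M=I .
\]

\subsection{Setup}
Here $Y(s)=I/(s+2\alpha)$. With $Z(s)=b^T(sI-A)^{-1}b$ and $\kappa(\xi)=1/(2\alpha+j\xi)$, we obtain
\begin{equation}\label{unif}
H(\xi,\nu)=\kappa(\xi)Z(j\nu),\qquad \|G\|_\omega^2=\frac2{\pi\alpha}\arctan\Big(\frac{\omega}{2\alpha}\Big)\|Z\|_{\Ht}^2 .
\end{equation}
Thus $h_k/\|G\|_\omega$ is the optimal relative $\Ht$ error of the scalar function $Z$. Also $\tau_d(G)/\|G\|_\omega=\|(I-\Pi_d)\kappa\|/\|\kappa\|$, independently of $n$, $J$ and $b$.

Fix $\alpha$ and $\omega$, and let $J=W_nJ_n$ with $W_n\to\infty$. Relative errors do not change if the output is multiplied by $W_n$. The impulse response of $W_nZ(W_ns)$ is
\[
z_n(t)=e^{-\alpha t/W_n}c_n(t),\qquad c_n(t)=b^Te^{tJ_n}b .
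\]
So the rescaled family is broadband whenever $z_n$ has a nonzero limit in $L^2(0,\infty)$. In that case
\[
e_d=\frac{\|(I-\Pi_d)\kappa\|}{\|\kappa\|},\qquad e_0^2=1-\frac{2\alpha}{\omega}\arctan\frac{\omega}{2\alpha}.
\]
For $\omega=2\alpha$, the Legendre expansion of $1/(1+jx)$ on $[-1,1]$ gives
\[
e_0=\sqrt{1-\pi/4}\approx0.463,\quad e_1\approx0.197,\quad e_2\approx0.082,\quad e_3\approx0.034 .
\]

\subsection{A Single Oscillator}
Let $n=2$, let $J$ have the eigenvalues $\pm jW$ with $W>\omega$, and let $b=\mathbf e_1$. On the band, $\|X(\nu)\|\le1/(W-\omega)$. Hence $\|G\|_{\mathcal H_{2,\omega}}=O(W^{-2})$ as $W\to\infty$. On the other hand,
\[
\|Z\|_{\Ht}^2=\int_0^\infty e^{-2\alpha t}\cos^2(Wt)\,dt\ge\frac1{4\alpha}.
\]
By \eqref{unif}, $\|G\|_\omega$ stays bounded away from zero. The $\mathcal H_{2,\omega}$ norm therefore gives no bound on the in-band output variance.

\subsection{A Damped Ladder}
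Let $J_n$ be tridiagonal with entries $-\frac12,0,\frac12$, let $b=\mathbf e_1$, and let $W_n=\alpha n/\ln n$. For the semi-infinite ladder, $c_n$ is replaced by
\[
c(t)=\frac2\pi\int_{-1}^1\sqrt{1-\lambda^2}\cos(\lambda t)\,d\lambda\in L^2(0,\infty).
\]
The derivatives of $c_n$ and $c$ at $0$ agree up to order $2n-1$, and all their derivatives are bounded by $1$. For $t\le n/2$ this gives $|c_n-c|\le2t^{2n}/(2n)!\le2(e/4)^{2n}$. Moreover,
\[
\int_{n/2}^\infty e^{-2\alpha t/W_n}|c_n-c|^2dt\le\frac2{\ln n}.
\]
Hence $z_n\to c$, and the family is broadband. By Theorem \ref{broad}, any fixed relative error is reached with a number of states independent of $n$. A projection needs at least a constant multiple of $n/\ln n$ states to reach any fixed error below $e_0$.

\subsection{A Bank of Oscillators}
Let $n$ be even. Take $n/2$ uncoupled oscillators with frequencies $W_n\lambda_l$, and let $b=\sqrt{2/n}\,(1,0,1,0,\dots)^T$. Then $c_n(t)=\frac2n\sum_l\cos(\lambda_lt)$. If the $\lambda_l$ are independent standard Cauchy variables, then $c_n(t)$ has mean $e^{-t}$ and variance at most $2/n$. So some choice of the $\lambda_l$ satisfies
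\[
\int_0^\infty e^{-2\alpha t/W_n}|c_n(t)-e^{-t}|^2dt\le\frac{W_n}{\alpha n}.
\]
Whenever $W_n\to\infty$ and $W_n=o(n)$, we obtain a broadband family with $z_n\to e^{-t}$. For this family $\delta_1=0$ and $h_1/\|G\|_\omega\to0$.

This shows that the number of extra states in \eqref{sandwich} is sharp to within one. With $k=1$ and $d+1$ extra states, the relative error $e_d+o(1)$ is reached. With $d-1$ extra states, where $d\ge1$, it is at least $e_{d-1}-o(1)$ by Theorem \ref{broad}(b). Finally $e_{d-1}>e_d$, because for nonreal $z$
\[
P_d(z)\int_{-1}^1\frac{P_d(x)}{z-x}\,dx=\int_{-1}^1\frac{P_d(x)^2}{z-x}\,dx\ne0,
\]
so no Legendre coefficient of $\kappa$ vanishes.

\begin{corollary}\label{five}
Let $\omega=2\alpha$. There is $c>0$ such that, for every sufficiently large even $n$, some single-input system of order $n$ with $A+A^T=-2\alpha I$ and $y=x^Tx$ has both of the following properties.
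\begin{enumerate}
\item[(i)] A stable LQO model with five states has the correct mean output and a relative error below $0.04$.
\item[(ii)] Every stable model of order at most $cn$ with $M_k\succeq0$ has a relative error above $0.46$. This includes all stable Petrov--Galerkin projections of such order, and all controllable local optima of such order for the $\Ht$ and $\mathcal H_{2,\omega}$ errors.
\end{enumerate}
\end{corollary}
\begin{proof}
Otherwise there are increasing even numbers $n_i\ge i$ such that no system of order $n_i$ has both properties with $c=1/i$. Take the oscillator banks with $W_{n_i}=n_i/\sqrt i$. They form a broadband family. For large $i$, property (i) holds by Theorem \ref{main}(b) with $k=1$, $r=0$ and $d=3$. Since $n_i/i=o(W_{n_i})$, property (ii) holds by Theorem \ref{broad}(a). This is a contradiction.
\end{proof}

\section{Conclusion}
For a quadratic output, limiting the output frequencies and limiting the input frequencies are different problems. The first is equivalent to classical $\Ht$ reduction of an auxiliary LTI system, up to an explicit number of extra states and a geometrically small term. For broadband structures, the models obtained in this way can be smaller than every equally accurate projection by an unbounded factor. The obstacle for projection is that it preserves the sign of the energy. Models of bounded order that overcome it must be indefinite and must have a large output outside the band. A large-scale implementation of the algorithm, and its conditioning for large $d$ and $R$, remain to be studied.

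\section*{Appendix}
This appendix proves Theorem \ref{broad}. Write $W=W_n$. For a kernel $K$ put $\tilde K(x,\xi)=K(Wx,Wx+\xi)$, so that $\|K\|_\Sigma=\sqrt W\|\tilde K\|_\Sigma$. By \eqref{eqsplit},
\[
\tilde K^{(n)}(x,\xi)=H^{(n)}\big(\xi,W(x+\xi/W)\big)+H^{(n)}(\xi,-Wx).
\]
The shears $x\mapsto x+\xi/W$ act unitarily on $L^2(\Sigma)$ and converge strongly to the identity. Hence
\[
\tilde K^{(n)}\to F,\qquad F(x,\xi)=H_\infty(\xi,x)+H_\infty(\xi,-x).
\]
Consider the closed subspace of $L^2(\Sigma)$ whose elements are, in the variable $x$, Fourier transforms of functions on $[0,\infty)$. It contains $H_\infty$ and is invariant under $\Pi_d$. On this subspace, the map $H\mapsto H(\xi,x)+H(\xi,-x)$ is $\sqrt2$ times an isometry and commutes with $\Pi_d$. Therefore $e_d=\Delta_d(F)/\|F\|_\Sigma$, and $\|G^{(n)}\|_\omega/\sqrt W$ has a positive limit.

A linear output in the model only increases its error and its size. It is thus enough to estimate $\|F-\tilde K_k\|_\Sigma/\|F\|_\Sigma$.

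\emph{Parts (a) and (b).} Choose a bounded $F'\in L^2(\Sigma)$ with $\|F-F'\|_\Sigma\le\epsilon$, and let $\Lambda=\sup|F'|$. Apply Theorem \ref{barrier} to $F'(\nu/W,\xi)$ and divide by $\sqrt W$. This gives
\begin{align*}
\|F-\tilde K_k\|_\Sigma&\ge\Delta_0(F)-2\epsilon-6\omega\Lambda\sqrt{k/W}&&\text{if }M_k\succeq0,\\
\|F-\tilde K_k\|_\Sigma&\ge\Delta_{k-1}(F)-2\epsilon-6\omega\Lambda k/\sqrt W&&\text{in general.}
\end{align*}
Since $\epsilon$ is arbitrary and $\Lambda$ does not depend on $n$, both parts follow.

\emph{Part (c).} Choose $L(\xi)X_r(x)$ nearly attaining $\delta_r$, and let $\hat L(j\xi)=\Pi_dL$. As in \eqref{exact}, the relative distance from $H_\infty$ to $\hat L(j\xi)X_r(x)$ can be made at most $(\delta_r^2+e_d^2)^{1/2}+\eta/2$.

Use \eqref{rom} with this $\hat L$, with $(\hat A,\hat B)=(WA_r,WB_r)$ and $R=R_0W$, and with all other output terms equal to zero. By \eqref{kerR}, its kernel at $(Wx,Wx')$ is
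\begin{equation}\label{scaled}
\overline{\varphi_{R_0}(x)}\varphi_{R_0}(x')\,\hat L\big(jW(x'-x)\big)\big(X_r(x')+X_r(-x)\big).
\end{equation}
For $x'=x+\xi/W$, this converges in $L^2(\Sigma)$ to
\[
|\varphi_{R_0}(x)|^2\hat L(j\xi)\big(X_r(x)+X_r(-x)\big).
\]
Fix $R_0$ so large that the factor $|\varphi_{R_0}|^2$ changes the relative error by at most $\eta/2$. This proves the error bound.

On all of $\R^2$, the function \eqref{scaled} is $O\big(W^d(1+|x|)^{-1}(1+|x'|)^{-1}\big)$. Its $L^2$ norm in the original variables is therefore $O(W^{d+1})$. The relative size is $O(W^{d+1/2})$.

\emph{Part (d).} Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of the model. The Takenaka--Malmquist functions
\[
\psi_a(\nu)=\frac{\sqrt{|\operatorname{Re}\lambda_a|/\pi}}{j\nu-\lambda_a}\prod_{b<a}\frac{j\nu+\bar\lambda_b}{j\nu-\lambda_b}
\]
are orthonormal in $L^2(\R)$, and their span contains the entries of $X_k$. Hence $K_k(\nu,\nu')=\sum_{a,b}t_{ab}\overline{\psi_a(\nu)}\psi_b(\nu')$. The assumption on the size gives
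\[
\Big(\sum|t_{ab}|^2\Big)^{1/2}\le\pi\sqrt2\,\|G_k\|_{\rm all}=o(W^{d+2}).
\]

Fix $\epsilon>0$. Let $\mathcal U_n$ be the set of $x\in[-1/\epsilon,1/\epsilon]$ such that $|jWx-\lambda_a|\ge\epsilon W$ for all $a$. It omits a part of this interval of measure at most $2k\epsilon$. Let $x\in\mathcal U_n$, and let $\nu$ be complex with $|\nu-Wx|\le\epsilon W/2$. Each factor in the product defining $\psi_a$ has modulus at most $3$. The leading factor has modulus at most $2(\pi\epsilon W)^{-1/2}$, because $|\operatorname{Re}\lambda_a|\le|jWx-\lambda_a|$. So $\psi_a=O(W^{-1/2})$ on this disc.

Cauchy's estimate now gives $\psi_b^{(d+1)}(Wx+\xi)=O(W^{-d-3/2})$ for $|\xi|\le\omega$. Consequently $\partial_\xi^{d+1}\tilde K_k=o(1)$, uniformly on $\mathcal U_n\times[-\omega,\omega]$. By Taylor's theorem, $(I-\Pi_d)\tilde K_k$ tends to zero in $L^2$ on these sets. Thus
\[
\|F-\tilde K_k\|_\Sigma\ge\|(I-\Pi_d)F\|_{L^2(\mathcal U_n\times[-\omega,\omega])}-o(1).
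\]
As $\epsilon\to0$, the norm on the right tends to $\Delta_d(F)$ uniformly in $n$, because $k$ is bounded and $|(I-\Pi_d)F|^2$ is integrable. This proves (d). \qed

\end{document}
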